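# Three States Suffice: A Short Proof that (CS,MT)-Reachability in MDPs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process (MDP) can be read as a device that moves a unit of mass among its states. In the (CS,MT) semantics of Tsai, Phalakarn, Akshay and Hasuo, a coin toss selects one action for all states, and the transition probabilities then split the mass. Their undecidability theorem for threshold reachability, which covers finitely generated monotone targets, rests on the emptiness problem for probabilistic automata. We prove it by a short direct reduction from Post's correspondence problem. The reduction uses three states, a fixed initial state and a single fixed target distribution. It works for every positive threshold, and for schedulers with or without memory.

## 1 Introduction

**MDPs as Transformers of Mass.** Probabilities in an MDP come both from the scheduler and from the transitions. Tsai, Phalakarn, Akshay and Hasuo [11] observe that each kind can be read as a *chance* or as a proportion of *mass*, which gives four semantics. This paper concerns the (CS,MT) semantics, with a chance-interpreted scheduler and mass-interpreted transitions. A run is then a random sequence of distributions over states, called *configurations*.

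**The Reachability Problem.** Threshold reachability asks whether some scheduler leads to a target set of configurations with at least a given probability. The undecidability theorem of [11, Sec. 5.2] says that no algorithm answers this question in the (CS,MT) semantics, even for finitely generated monotone targets.

The proof there imports the undecidability of emptiness for probabilistic finite automata (PFAs), and most of the work lies in that result. Moreover, the target in the printed reduction is a strict half-space. To obtain a finitely generated target by that route, one uses a sharper form of the PFA result, such as the one in [10] with a single accepting state and a weak inequality.

**The Idea.** A single configuration is already a finitely generated monotone target, so we are free to test an *equality* of masses. We store two words as the decimal digits of the masses at two states, and then split the remaining mass evenly between these states. The result is $(\frac12,\frac12)$ exactly when the two masses were equal. A failed test leaves behind a digit that occurs in neither word. This digit acts as an end marker and prevents a false success later.

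**Contributions.**

1. We give a complete proof of the undecidability theorem that assumes only the undecidability of Post's correspondence problem (PCP).
2. The same proof gives a stronger statement (Thm. 7). The MDP has three states, the initial configuration and the target are fixed, and the threshold is any fixed number in $(0,1]$. The statement also holds for memoryless schedulers, whereas [11] asserts it for schedulers with memory.

We do not treat the results of [11] on the other semantics, or its algorithms.

**Related Work.** The shortest proofs of the PFA result that we know go back to Nasu and Honda [5]; see Gimbert and Oualhadj [2] and the self-contained account of Rote [9, Sec. 5]. They encode the two words of a PCP candidate as acceptance probabilities $\varphi,\psi$, using Rabin's binary automaton [8]. They then turn $\varphi=\psi$ into an inequality by a product construction, and adjust the automaton further to make the inequality strict or the accepting state unique. Rote [10] reaches seven states by tracking quadratic terms in $6\times6$ matrices and converting these to stochastic ones. Our proof needs no product construction, quadratic terms or conversion, and it does not reprove PFA emptiness.

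We keep two ingredients of this literature. One is the positional encoding of words, in the decimal form used in [10]. The other is the test $\frac12\varphi+\frac12(1-\psi)=\frac12$ of [2], attributed there to Bertoni (see [9, Sec. 5.5.1] for its history). Encoding word pairs in dimension three, with singular matrices cutting a product into blocks, goes back to Paterson [6]. A related combination of word-pair maps and a reset, over the integers, appears in [12]. What we add is to fit both the encoding and the test into one three-state distribution, where the test supplies its own end marker.

Undecidability is also known for reachability under affine maps of the plane that need not be stochastic [1], and for model checking MDPs as distribution transformers [4].

## 2 Preliminaries

**Markov Decision Processes.** We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $|x\rangle$ for the Dirac distribution at $x$. An MDP $\mathcal M=(Q,\mathsf{Act},\delta)$ has finitely many states and actions, and transitions $\delta\colon Q\times\mathsf{Act}\to\mathcal D(Q)$. An action $a$ takes a configuration $d\in\mathcal D(Q)$ to
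$$d\cdot a=\sum_{q\in Q}d(q)\,\delta(q,a).$$

**The (CS,MT) Semantics.** A *scheduler* is a map $\sigma\colon\mathcal D(Q)^+\to\mathcal D(\mathsf{Act})$. After the history $d_0\dots d_n$, an action $a$ is drawn from $\sigma(d_0\dots d_n)$, and the next configuration is $d_n\cdot a$. A scheduler is *pure* if its values are Dirac, and *memoryless* if they depend only on $d_n$. We write $\mathbb P_\sigma(\mathsf{Reach}(d_0,H))$ for the probability that the run from $d_0$ visits $H\subseteq\mathcal D(Q)$.

**Problem 1** (threshold (CS,MT)-reachability [11]). Given $\mathcal M$, $d_0$, $H$ and a threshold $\xi$, decide whether $\mathbb P_\sigma(\mathsf{Reach}(d_0,H))\ge\xi$ for some scheduler $\sigma$.

**Monotone Sets.** Order $[0,1]^Q$ componentwise. A target is *finitely generated monotone* if it consists of the configurations in the upward closure, or in the downward closure, of a finite set. Two comparable configurations are equal, since both have total mass 1. Hence every singleton $\{h\}\subseteq\mathcal D(Q)$ is such a target, in both the upward and the downward sense.

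**Post's Correspondence Problem.** A PCP *instance* is a list $P$ of pairs $(u_1,v_1),\dots,(u_k,v_k)$ of nonempty words over $\{1,2\}$. A *solution* is a sequence of indices $i_1,\dots,i_n$ with $n\ge1$ and $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$.

**Theorem 2** (Post [7]). *It is undecidable whether a given PCP instance has a solution.*

## 3 A Three-State MDP for Post's Correspondence Problem

**Configurations as Points.** Let $Q=\{q_0,q_1,q_2\}$. We identify the configuration $(1-x-y)|q_0\rangle+x|q_1\rangle+y|q_2\rangle$ with the point $(x,y)$ of the triangle $\Delta=\{x,y\ge0,\ x+y\le1\}$. The initial configuration and the target are
$$d_0=|q_0\rangle=(0,0),\qquad h=\tfrac12|q_1\rangle+\tfrac12|q_2\rangle=(\tfrac12,\tfrac12).$$
Every affine map $F\colon\Delta\to\Delta$ is the effect of an action $a$. Indeed, if we put $\delta(q,a)=F(|q\rangle)$, then $d\cdot a=\sum_q d(q)F(|q\rangle)=F(d)$.

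**Writing Digits.** We always use the decimal expansion that does not end in $999\ldots$. For a nonempty word $w$ over $\{1,2\}$, let
$$f_w(t)=0.w+10^{-|w|}\,t .$$
For $t\in[0,1)$, this map writes $w$ in front of the digits of $t$. We have
$$f_w\circ f_{w'}=f_{ww'},\qquad f_w([0,1])\subseteq[0.1,\,0.3].\tag{1}$$
The inclusion is clear for a single letter and follows by composition for longer words.

**Testing Equality.** Let $S\colon\Delta\to\Delta$ send half of the mass at $q_0$ to each of $q_1$ and $q_2$:
$$S(x,y)=\Bigl(\tfrac12+\tfrac{x-y}2,\ \tfrac12-\tfrac{x-y}2\Bigr).$$
The formula shows that
$$S(x,y)=h\iff x=y,\qquad S\bigl([0.1,\,0.3]^2\bigr)\subseteq[0.4,\,0.6]^2.\tag{2}$$

**Definition 3** (the MDP $\mathcal M_P$). For a PCP instance $P$, put $T_i(x,y)=(f_{u_i}(x),f_{v_i}(y))$. By (1), this affine map sends $\Delta$ into $[0.1,0.3]^2\subseteq\Delta$. The MDP $\mathcal M_P$ has state set $Q$ and two actions for each pair:

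- $a_i$ ("write") acts as $T_i$;
- $b_i$ ("write, then test") acts as $S\circ T_i$.

Its transition probabilities are terminating decimals, computable from $P$.

**Example 4.** Take $(u_1,v_1)=(1,12)$ and $(u_2,v_2)=(21,1)$, with the solution $1,2$. Playing $a_2$ and then $b_1$ gives
$$(0,0)\xrightarrow{T_2}(0.21,\,0.1)\xrightarrow{T_1}(0.121,\,0.121)\xrightarrow{S}h .$$
Playing $b_1$ at once fails the test and gives $(0.49,\,0.51)$. Whatever is written next stands in front of the digits 4 and 5, which show where the new words end.

## 4 Undecidability for the (CS,MT) Semantics

The proofs of the three statements below are given in full in Appendix A. We first replace schedulers by sequences of actions.

**Lemma 5** (action sequences suffice). *Consider any MDP, initial configuration $d_0$ and target $H$. If some finite sequence of actions takes $d_0$ into $H$, then a pure memoryless scheduler reaches $H$ with probability 1. Otherwise every scheduler reaches $H$ with probability 0.*

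The next lemma is the core of the argument. Its proof looks only at what was written between the last two tests.

**Lemma 6** (correctness of $\mathcal M_P$). *Some finite sequence of actions of $\mathcal M_P$ takes $d_0$ to $h$ if and only if $P$ has a solution.*

**Theorem 7** (undecidability with three states). *Fix $\xi\in(0,1]$. Threshold (CS,MT)-reachability with threshold $\xi$ is undecidable for three-state MDPs with rational transition probabilities, initial configuration $|q_0\rangle$, and the finitely generated monotone target $H=\{\frac12|q_1\rangle+\frac12|q_2\rangle\}$. This remains true if schedulers are required to be pure, memoryless, or both.*

**Remark 8** (number of actions). The MDP $\mathcal M_P$ has $2k$ actions. A recent preprint of Halava and Salo [3] shows that PCP is undecidable for four pairs of nonempty binary words. With that result in place of Thm. 2, Thm. 7 holds for eight actions.

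## 5 Conclusion

Undecidability of (CS,MT)-reachability follows from PCP by writing decimal digits into two masses and comparing them once. Three states and one target configuration are enough. The construction needs two independent masses, so it does not settle the case of two states.

## References

[1] P. Bell and I. Potapov. On undecidability bounds for matrix decision problems. *Theoretical Computer Science* 391:3–13, 2008.

[2] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. In *ICALP 2010*, Part II, pages 527–538.

[3] V. Halava and V. Salo. The Post correspondence problem with four pairs. arXiv:2612.09469, 2026.

[4] V. A. Korthikanti, M. Viswanathan, G. Agha and Y. Kwon. Reasoning about MDPs as transformers of probability distributions. In *QEST 2010*, pages 199–208.

[5] M. Nasu and N. Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. *Information and Control* 15:250–273, 1969.

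[6] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics* 49:105–107, 1970.

[7] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the AMS* 52:264–268, 1946.

[8] M. O. Rabin. Probabilistic automata. *Information and Control* 6:230–245, 1963.

[9] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

[10] G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. In *MFCS 2025*, LIPIcs 345, article 86. Full version: arXiv:2412.05198.

[11] Y. C. Tsai, K. Phalakarn, S. Akshay and I. Hasuo. Chance and mass interpretations of probabilities in Markov decision processes (extended version). arXiv:2506.10377, 2025.

[12] Stateless affine reachability over the integers is PSPACE-complete. Preprint, arXiv:2612.48561.

## A Omitted Proofs

**Proof of Lem. 5.** Every step of a run applies some action. So if no sequence of actions takes $d_0$ into $H$, then no run visits $H$.

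Otherwise, take a shortest such sequence. It visits no configuration twice. We can therefore define a pure memoryless scheduler that plays the next action of the sequence at each configuration along the way, and a fixed action elsewhere. This scheduler reaches $H$ with probability 1. ∎

**Proof of Lem. 6.** A *block* is a sequence of actions $a_{i_n},\dots,a_{i_2},b_{i_1}$, played in this order, with $n\ge1$. Put $u=u_{i_1}\cdots u_{i_n}$ and $v=v_{i_1}\cdots v_{i_n}$. By (1), the block takes $(x,y)$ to $S(f_u(x),f_v(y))$. By (2),
$$\text{the block takes }(x,y)\text{ to }h\iff f_u(x)=f_v(y).\tag{3}$$

If $i_1,\dots,i_n$ is a solution of $P$, then $u=v$, and by (3) the block takes $d_0=(0,0)$ to $h$.

Conversely, suppose that a sequence of actions takes $d_0$ to $h$. It is nonempty because $d_0\ne h$. Its last action is a $b$-action, because $a$-actions lead into $[0.1,0.3]^2$. Cut the sequence just after the previous $b$-action, or at its beginning if there is none. The part after the cut is a block.

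This block starts at a point $(x,y)$ that is either $(0,0)$ or, by (2), lies in $[0.4,0.6]^2$. In both cases, the first digits of $x$ and $y$ after the decimal point are neither 1 nor 2. Hence $u$ is the longest initial string of 1s and 2s among the digits of $f_u(x)$, and $v$ is the longest such string for $f_v(y)$. These two numbers are equal by (3), so $u=v$. Thus $i_1,\dots,i_n$ is a solution of $P$. ∎

**Proof of Thm. 7.** The target $\{h\}$ is finitely generated monotone (Sec. 2), and $\mathcal M_P$ is computable from $P$. By Lemmas 5 and 6, if $P$ has a solution, then a pure memoryless scheduler reaches $h$ with probability $1\ge\xi$. If $P$ has none, then every scheduler reaches $h$ with probability $0<\xi$. A decision procedure for any of the stated classes of schedulers would therefore decide PCP, contradicting Thm. 2. ∎
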